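# Delay Is Additive in Adversarial Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee for adversarial partial monitoring with delayed feedback, due to Joulani, György and Szepesvári (2013), pays for delay multiplicatively. Additive bounds have since been proved for particular feedback models. We show that, up to logarithmic factors, the price is additive in every game with finitely many predictions, whatever the feedback. A non-delayed regret bound $cn^\alpha$ with $c\ge1$ and $\alpha>1/2$ implies the delayed bound $O(cn^\alpha\log^{1-\alpha}N+\sqrt{D\log N})$, where $N$ is the number of competing strategies and $D$ is the total delay. For $\alpha=1/2$ the first term acquires a factor $\sqrt{\log n}$. The algorithm needs to know neither the horizon nor the delays. As consequences, we determine the minimax rate of every finite game under constant delay and improve the known bounds for delayed convex bandits.

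## 1. Introduction

We study a forecaster that must keep predicting while the feedback on its earlier predictions is still on its way. An advertising system, for instance, serves many users before it learns whether the first one bought anything. Such a forecaster has two handicaps: its feedback is partial, and it is late. We ask how the two costs combine.

For general partial monitoring, the best answer we know of is Theorem 1 of Joulani et al. (2013). If a non-delayed algorithm has a concave regret bound $f$, their meta-algorithm BOLD guarantees

$$\mathbb E[R_n]\le (G_n^*+1)\,f\big(n/(G_n^*+1)\big),$$

where $G_n^*$ is the largest number of feedbacks missing at one time. They left the tightness of this bound open. Later work improved it for several kinds of bandit problems, each time by using the form of a specific reward estimator.

Our main result (Theorem 8) needs no such structure. If $f$ grows at least like $\sqrt n$, it gives

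$$\mathbb E[R_n]\le C\Big(\kappa\,L\,f(n/L)+\sqrt{LD_n}\Big).$$

Here $C$ is universal, $L$ is the logarithm of the number of competing strategies, and $D_n\le nG_n^*$ is the total delay. The factor $\kappa$ is constant when $f$ has exponent above $1/2$, and is $O(\sqrt{\log n})$ otherwise. Thus the delay disappears from the term that depends on the game. The remaining term is the price of delay under full information.

Section 2 gives the model and reviews earlier work. Section 3.1 presents the algorithm and bounds its regret by a complexity measure of the non-delayed game. Section 3.2 bounds that measure by the regret of an arbitrary non-delayed algorithm. Section 4 contains lower bounds and applications. Two proofs are deferred to the appendix.

## 2. The model

A game consists of a finite prediction set $\mathcal A$, arbitrary sets $\mathcal X,\mathcal B,\mathcal Y$ of side information values, outcomes and feedback values, and known functions

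$$r:\mathcal X\times\mathcal A\times\mathcal B\to[0,1],\qquad h:\mathcal X\times\mathcal A\times\mathcal B\to\mathcal Y.$$

The environment is oblivious: it fixes $x_t\in\mathcal X$, $b_t\in\mathcal B$ and $\tau_t\in\{0,1,\dots,\infty\}$ for all $t$ in advance. In round $t$ the forecaster sees $x_t$, predicts $a_t$, and earns the hidden reward $r(x_t,a_t,b_t)$. The feedback $h_t=h(x_t,a_t,b_t)$ arrives with its time stamp at the end of round $t+\tau_t$. Random delays that are independent of the forecaster's randomization are covered by conditioning.

Let $\mathcal F$ be a finite set of $N\ge2$ strategies $\phi:\mathcal X\to\mathcal A$, and put $L=\lceil\log N\rceil$. The regret is

$$R_n=\max_{\phi\in\mathcal F}\sum_{t=1}^n r(x_t,\phi(x_t),b_t)-\sum_{t=1}^n r(x_t,a_t,b_t).$$

Without side information we take $\mathcal F=\mathcal A$.

Let $G_t=|\{s<t:s+\tau_s\ge t\}|$ and $G_n^*=\max_{t\le n}G_t$. With $\tau_t'=\min(\tau_t,n-t)$, the total delay is $D_n=\sum_t\tau_t'=\sum_tG_t$. Our bounds use a refinement that discounts a few very long delays:

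$$\Gamma_n=\min_{E\subseteq\{1,\dots,n\}}\Big\{|E|+\sqrt{L\textstyle\sum_{t\notin E}\tau_t'}\Big\}\le\sqrt{LD_n}.$$

### 2.1 Related work

Table 1 compares our results with the best earlier bounds known to us.

| Problem | Earlier bound | **This paper** |
|---|---|---|
| General game | $(G_n^*+1)f\big(n/(G_n^*+1)\big)$ (BOLD) | $\kappa Lf(n/L)+\sqrt{LD_n}$ |
| Finite game with non-delayed rate $n^{2/3}$, constant delay $\tau$ | $(\tau+1)^{1/3}n^{2/3}$ (BOLD) | $n^{2/3}+\sqrt{\tau n}$, which is tight |
| Convex bandits in $\mathbb R^k$ | $\sqrt k\,n^{3/4}+\sqrt{D_n}$ (Ryabchenko et al., 2026); $k^{3/2}\sqrt{(G_n^*+1)n}$ (BOLD with Bakhtiari et al., 2026) | $k^2\sqrt n+\sqrt{kD_n}$ |

*Table 1. Expected adversarial regret, up to constants and, in the last row, logarithmic factors.*

Weinberger and Ordentlich (2002) solved the full information problem with constant delay, and Quanrud and Khashabi (2015) obtained bounds in terms of the total delay. For $K$-armed bandits, Cesa-Bianchi et al. (2016) showed that a constant delay adds to $K$ instead of multiplying it. Thune et al. (2019) and Bistritz et al. (2019) treated variable delays, and Zimmert and Seldin (2020) proved $O(\sqrt{Kn}+\Gamma_n)$. We borrow the skipping of late feedback and the doubling on missing feedback from these papers.

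Additive bounds are also known for linear and combinatorial bandits (Ito et al., 2020; van der Hoeven et al., 2023), contextual bandits (Levy et al., 2025), and convex bandits with one-point gradient estimates (Ryabchenko et al., 2026). These analyses rely on explicit estimators, which a general game does not supply.

Our estimators come from *exploration by optimization*, developed for non-delayed problems by Lattimore and Szepesvári (2020), Lattimore and György (2021), and Foster et al. (2022). The complexity measure below is the Hellinger information ratio of the last paper, which is closely related to the decision-estimation coefficient.

The closest precedents for Section 3.2 are regret lower bounds in terms of such measures. Those of Foster et al. (2022, 2023) assume observed rewards. Lattimore (2022) allows hidden rewards and shows that stochastic environments determine the exponent of the adversarial regret, with constants that depend polynomially on $|\mathcal A|$. Our comparison allows hidden rewards, holds at every horizon, and has universal constants.

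## 3. An Additive Bound for Delayed Feedback

When $x$ is fixed we omit it. Distributions $\nu$ on $\mathcal B$ are always finitely supported. Extend $r$ bilinearly to distributions, and let $V(\nu)=\max_a r(a,\nu)$.

Write $\mathsf H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. This is jointly convex, and $\mathsf H$ is a metric that dominates total variation. If $P_{a,\nu}$ is the law of $h(a,b)$ for $b\sim\nu$, and $p$ is a distribution on $\mathcal A$, set

$$d_p(\nu,\nu')=\sum_a p(a)\,\mathsf H^2(P_{a,\nu},P_{a,\nu'}).$$

The complexity of the game at scale $\gamma>0$ is

$$\delta(\gamma)=\sup_{x,\pi,(\nu_i)}\ \min_p\Big\{\sum_{i}\pi_i\,r(i,\nu_i)-r(p,\bar\nu)-\gamma\sum_i\pi_i\,d_p(\nu_i,\bar\nu)\Big\},\tag{1}$$

where $\pi$ is a distribution on $\mathcal A$, the $\nu_i$ ($i\in\mathcal A$) are outcome distributions, and $\bar\nu=\sum_i\pi_i\nu_i$. The function $\delta$ is nonincreasing and at most $1$. It is nonnegative, as one sees by taking all $\nu_i$ equal and placing $\pi$ on a best prediction. It does not involve the delays.

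### 3.1 The algorithm and its regret

The first lemma supplies sampling distributions and estimators. It is a variant of the duality results of Lattimore and György (2021) and Foster et al. (2022), and is proved in Appendix A.

**Lemma 1.** *Let $\gamma\ge1$ and $\eta=1/(64\gamma)$. For every $x$ and every distribution $q$ on $\mathcal A$, there are a distribution $p$ on $\mathcal A$ and a map $u:\mathcal A\times\mathcal Y\to[-\frac14,\frac14]^{\mathcal A}$ such that*

$$\sum_i q_i\,(u_i+u_i^2)(a,y)\le0\quad\text{for all }a,y,\tag{2}$$

$$\sum_a p(a)\,(u_i-u_i^2)(a,h(a,b))\ge\eta\big(r(i,b)-r(p,b)-\delta(\gamma)\big)\quad\text{for all }i,b.\tag{3}$$

Condition (3) bounds the mean of $u_i$ only from below. The mean may be far larger than $\eta$, so a weight may change by a large factor while one feedback is pending. The usual argument, that the weights move slowly during a delay, is therefore unavailable.

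We use instead a Prod-type update (Cesa-Bianchi et al., 2007) with a cap. When a feedback arrives, each strategy stakes the smaller of its current weight and its weight when the prediction was made.

> **Algorithm 1: Capped Stakes (CAPS)**, with integer parameter $\gamma\ge1$
>
> Set $W(\phi)=1/N$ for all $\phi\in\mathcal F$. In each round $t$:
>
> **Predict.** Store $S_t=W$ and let $q_t(i)\propto\sum_{\phi:\phi(x_t)=i}S_t(\phi)$. Obtain $(p_t,u_t)$ from Lemma 1 for $(x_t,q_t)$ by a fixed selection rule. Draw $a_t\sim p_t$ and *open* round $t$.
>
> **Update.** For each open round $s$ whose feedback has arrived, in increasing order, *settle* $s$: with $U_s(\phi)=u_{s,\phi(x_s)}(a_s,h_s)$, set
> $$W(\phi)\leftarrow W(\phi)+\min\{W(\phi),S_s(\phi)\}\,U_s(\phi)\quad\text{for all }\phi,$$
> and close $s$. Then, if round $t-\gamma$ is still open, *drop* it: close it without an update.

An update multiplies each weight by at least $3/4$, so the weights stay positive. For the analysis, we settle the rounds still open after round $n$ in increasing order. Let $T$ be the set of settled rounds, and let $W_{\rm fin}$ be the final weights. The set $T$ and the order of all openings and closings depend only on the delays.

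Let $O_t\le\gamma$ be the number of open rounds just before $t$ is opened, and put

$$D^\gamma=\sum_{t=1}^nO_t=\sum_{t=1}^n\min(\tau_t',\gamma).$$

Let $c_t=O_t+\min(\tau_t',\gamma)$. This counts the other rounds that are at some moment open together with $t$. We have $c_t\le2\gamma$ and $\sum_tc_t=2D^\gamma$.

For $t\in T$, let $I_t$ be the set of other rounds settled while $t$ is open, so that $|I_t|\le c_t$. If $s$ lies in exactly $j$ of the sets $I_t$, then these $j$ rounds and $s$ are open simultaneously, and each of them has $c_t\ge j$. Hence, for all numbers $z_s\ge0$ and every initial segment $T'$ of $T$ in settlement order,

$$\sum_{t\in T'}\frac1{c_t}\sum_{s\in I_t}z_s\le\sum_{s\in T'}z_s.\tag{4}$$

Here and below, an empty sum divided by $c_t=0$ is read as zero.

Draw each $a_t$ using its own independent random seed. For $t\in T$, let $\mathbb E_t$ condition on the seeds of the rounds *settled* before $t$, and let $W_t$ be the weights just before $t$ is settled. This conditioning determines $W_t,S_t,p_t,u_t$, and under it $a_t$ still has law $p_t$. For $s\in I_t$, the conditioning in $\mathbb E_s$ already determines $S_t$.

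For a fixed strategy $\phi$, suppressed in the notation, define

$$w_t=\min(W_t,S_t),\qquad \bar u_t=\mathbb E_tU_t,\qquad v_t=\mathbb E_tU_t^2,$$

$$\rho_t=\eta\big(r(x_t,\phi(x_t),b_t)-r(x_t,p_t,b_t)-\delta(\gamma)\big).$$

By (3) and the ranges of $r$ and $\delta$,

$$\bar u_t-v_t\ge\rho_t,\qquad -2\eta\le\rho_t\le\eta.\tag{5}$$

The next two lemmas show that the total weight grows slowly, while a strategy that outperforms the forecaster gains weight quickly.

**Lemma 2.** $\ \mathbb E\sum_\phi W_{\rm fin}(\phi)\le\exp(20\eta^2D^\gamma)$.

*Proof.* Fix $\phi$ and $t\in T$. Since $w_t=S_t-(S_t-W_t)_+$ and $\bar u_t+v_t\ge-2\eta$, the conditional mean of the change in weight satisfies

$$w_t\bar u_t\le S_t(\bar u_t+v_t)+2\eta(S_t-W_t)_+-w_tv_t.\tag{6}$$

With $Q_t=\sum_{s\in I_t}\mathbb E[w_sv_s]$, we claim that

$$2\eta\,\mathbb E(S_t-W_t)_+\le10\eta^2c_t\,\mathbb ES_t+Q_t/c_t.\tag{7}$$

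If $c_t=0$, then $W_t=S_t$ and the claim is trivial. Otherwise let $\psi(y)=(S_t-y)_+^2/S_t$, whose derivative is $(2/S_t)$-Lipschitz. For $s\in I_t$,

$$\mathbb E_s\psi(W_s+w_sU_s)-\psi(W_s)\le4\eta(S_t-W_s)_++\tfrac43w_sv_s.$$

Indeed, if $W_s\ge\frac43S_t$, then $\psi$ vanishes before and after the update. If $W_s<\frac43S_t$, the left side is at most $\psi'(W_s)w_s\bar u_s+w_s^2v_s/S_t$. For the first term, use $\bar u_s\ge-2\eta$ and the fact that $w_s\le S_t$ whenever $\psi'(W_s)\ne0$. For the second, use $w_s\le\frac43S_t$.

Let $Y=\max_{s\in I_t\cup\{t\}}\mathbb E(S_t-W_s)_+$. As $\psi(W)=0$ when $t$ is opened, summing the increments gives $\mathbb E\psi(W_s)\le4\eta c_tY+\frac43Q_t$ for every $s\in I_t\cup\{t\}$. By Cauchy–Schwarz,

$$Y^2\le \mathbb E[S_t]\,\big(4\eta c_tY+\tfrac43Q_t\big),\qquad\text{so}\qquad Y\le4\eta c_t\,\mathbb ES_t+\sqrt{\tfrac43Q_t\,\mathbb ES_t}.$$

The AM–GM inequality now gives $2\eta Y\le(8+\frac43)\eta^2c_t\mathbb ES_t+Q_t/c_t$, which proves (7).

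Let $t_1,t_2,\dots$ be the settlement order, and let $Z_j$ be the expected total weight after $j$ settlements. Take expectations in (6), apply (7), and sum over $\phi$ and $t_1,\dots,t_j$. The terms $S_t(\bar u_t+v_t)$ have nonpositive sum by (2). By (4), the terms $Q_t/c_t$ are absorbed by the terms $-\mathbb E[w_tv_t]$. Finally, $S_{t_i}$ is the weight vector after a fixed number of settlements, fewer than $i$. Thus

$$Z_j\le1+\sum_{i\le j}10\eta^2c_{t_i}\max_{i'<i}Z_{i'}.$$

By induction, $Z_j\le\prod_{i\le j}(1+10\eta^2c_{t_i})\le\exp(20\eta^2D^\gamma)$. ∎

**Lemma 3.** *For every $\phi$,* $\ \sum_{t\in T}\mathbb E\rho_t\le\mathbb E\log\big(NW_{\rm fin}(\phi)\big)+8\eta^2D^\gamma$.

*Proof.* Let $\theta_t=w_t/W_t\in(0,1]$. Settling $t$ changes $\log W$ by $\xi_t=\log(1+\theta_tU_t)$. Define the surplus $e_t=\mathbb E_t\xi_t-\theta_t\rho_t$. For $|y|\le\frac14$ we have $\log(1+y)\ge y-\frac23y^2$ and $|\log(1+y)|\le\frac43|y|$. With (5), these give

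$$e_t\ge\theta_tv_t/3\ge0,\qquad\mathbb E_t\xi_t^2\le6e_t,\qquad\mathbb E_t\xi_t\le\eta+e_t.$$

Also, since $\rho_t\le\eta$,

$$\rho_t\le\mathbb E_t\xi_t-e_t+\eta(1-\theta_t).\tag{8}$$

The last term is the cost of the cap. We pay for it with the surpluses of the rounds in $I_t$. Observe that

$$1-\theta_t\le\big(\log(W_t/S_t)\big)_+=\Big(\sum_{s\in I_t}\xi_s\Big)_+\le\sum_{s\in I_t}(\eta+e_s)+\Big|\sum_{s\in I_t}(\xi_s-\mathbb E_s\xi_s)\Big|.$$

The last sum consists of martingale differences in settlement order. So, with $Q'_t=\sum_{s\in I_t}\mathbb Ee_s$ and $c_t\ge1$,

$$\eta\,\mathbb E(1-\theta_t)\le\eta^2c_t+\eta Q_t'+\eta\sqrt{6Q_t'}\le4\eta^2c_t+Q_t'/c_t.$$

The second step uses $\eta\le1/(2c_t)$ and $\eta\sqrt{6Q_t'}\le3\eta^2c_t+Q_t'/(2c_t)$. If $c_t=0$, then $\theta_t=1$ and there is no cost.

Now sum the expectation of (8) over $T$. By (4), the terms $Q_t'/c_t$ are absorbed by the terms $-\mathbb Ee_t$. The lemma follows since $\sum_t\xi_t=\log(NW_{\rm fin})$ and $\sum_tc_t\le2D^\gamma$. ∎

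**Theorem 4.** *For every game and all delays, CAPS with parameter $\gamma$ satisfies*

$$\mathbb E[R_n]\le64\gamma\log N+n\,\delta(\gamma)+2D^\gamma/\gamma.$$

*Proof.* The best strategy $\phi$ is deterministic. By Lemmas 2 and 3 and Jensen's inequality,

$$\sum_{t\in T}\mathbb E\rho_t\le\log N+28\eta^2D^\gamma.$$

Dividing by $\eta$ bounds the expected regret against $\phi$ on $T$ by $64\gamma\log N+n\delta(\gamma)+D^\gamma/\gamma$. Each dropped round costs at most $1$ and contributes $\gamma$ to $D^\gamma$, so these rounds cost at most $D^\gamma/\gamma$ in total. ∎

To remove the parameter, work in phases $i=0,1,\dots$. Phase $i$ runs a fresh copy of CAPS with $\gamma=2^i$ and ignores feedback from earlier phases. It ends after the first round at which the sum of $\delta(\gamma)+O_t/\gamma$ over the phase exceeds $\gamma L$. We call this algorithm *adaptive CAPS*.

**Corollary 5.** *Let $\Psi_n=\inf_{\gamma\ge1}\{\gamma L+n\delta(\gamma)\}$. For all $n$ and all delays, adaptive CAPS satisfies*

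$$\mathbb E[R_n]\le280\,(\Psi_n+2\Gamma_n).$$

*Proof.* The phases depend only on the delays, and each summand in the stopping rule is at most $2$. By Theorem 4, phase $i$ has expected regret at most $64\cdot2^iL+2(2^iL+2)\le70\cdot2^iL$.

Fix a real $\gamma\ge1$ and put $\Phi=\gamma L+n\delta(\gamma)+\sum_t\min(1,\tau_t'/\gamma)$. Every completed phase $i$ satisfies $2^iL\le\Phi$. This is immediate if $2^i\le\gamma$, and otherwise follows from the stopping rule and monotonicity. So the last phase $i$ that is started satisfies $2^iL\le2\Phi$. Summing the geometric series gives $\mathbb E[R_n]\le280\Phi$.

Finally, given $\gamma_1\ge1$ and the set $E$ attaining $\Gamma_n$, take $\gamma=\max\{\gamma_1,(\sum_{t\notin E}\tau_t'/L)^{1/2}\}$. Then $\Phi\le\gamma_1L+n\delta(\gamma_1)+2\Gamma_n$. ∎

### 3.2 The black-box guarantee

We now bound $\Psi_n$ by the regret of an arbitrary non-delayed algorithm BASE. Let $f$ be nondecreasing and concave, with $f(0)=0$ and $f(1)\ge1$. Say that BASE has *stochastic regret bound $f$* if, for every $x$, $\nu$ and horizon $m\le n$,

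$$\mathbb E\sum_{t=1}^m\big(V(\nu)-r(a_t,\nu)\big)\le f(m)\tag{9}$$

when it is run without delay, with $x_t\equiv x$, on outcomes drawn independently from $\nu$. BASE may be told $m$.

An adversarial regret bound $f$, as assumed by Joulani et al. (2013), implies (9) if there is no side information. The same holds with side information if $\{\phi(x):\phi\in\mathcal F\}=\mathcal A$ for each $x$.

The next lemma, proved in Appendix B, finds a single distribution that is good in all environments that BASE can barely distinguish from a given one.

**Lemma 6.** *Assume (9), and fix $x$, $\bar\nu$ and $m\le n$. Let $\bar p$ be the expected empirical distribution of the $m$ predictions of BASE under $\bar\nu$. There is a distribution $p^*$ such that*

$$V(\nu)-r(p^*,\nu)\le\frac{32f(m)}m\qquad\text{whenever}\qquad d_{\bar p}(\nu,\bar\nu)\le\frac1{256m}.$$

Definition (1) also involves environments far from $\bar\nu$. We reach them by chaining over horizons.

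**Lemma 7.** *Assume (9), and let $C_0=96\cdot256$. If $J\ge0$ is an integer with $2^J\le n$, and $\gamma>0$ satisfies $\gamma\ge C_0\sum_{j=1}^Jf(2^j)$, then*

$$\delta(\gamma)\le\frac{32f(2^J)}{2^J}+\frac{C_0}\gamma\sum_{j=1}^J\frac{f(2^j)^2}{2^j}.$$

*Proof.* Fix $x,\pi,(\nu_i)$ in (1). Put $\varepsilon_j=f(2^j)/2^j$, so that $\varepsilon_{j-1}\le2\varepsilon_j$. For $j\ge1$, let $\bar p_j,p_j^*$ be given by Lemma 6 for $\bar\nu$ and $m=2^j$. Let $p_0^*$ be the law of the prediction of BASE at horizon $1$. It does not depend on the environment, so $V(\nu)-r(p_0^*,\nu)\le\varepsilon_0$ for all $\nu$.

Fix any $\nu$. For $\lambda\in[0,1]$ define

$$\nu^\lambda=(1-\lambda)\bar\nu+\lambda\nu,\qquad g_j(\lambda)=V(\nu^\lambda)-r(p_j^*,\nu^\lambda)\ge0.$$

For $j\ge1$ let $z_j=256\cdot2^jd_{\bar p_j}(\nu,\bar\nu)$. By convexity of $\mathsf H^2$ and Lemma 6, $g_j(\lambda)\le32\varepsilon_j$ whenever $\lambda z_j\le1$. We show by induction that

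$$g_j(1)\le32\varepsilon_j+96\sum_{l=1}^j\varepsilon_lz_l.\tag{10}$$

This is clear if $j=0$ or $z_j\le1$. Suppose $z_j>1$. The function $A=g_j-g_{j-1}$ is affine, because $V$ cancels. It satisfies $A(1/z_j)\le32\varepsilon_j$ and $A(0)\ge-32\varepsilon_{j-1}$. Hence

$$A(1)=z_jA(1/z_j)-(z_j-1)A(0)\le96\varepsilon_jz_j-32\varepsilon_{j-1}.$$

Adding (10) for $j-1$ completes the induction.

Let $p$ be the mixture that gives weight $C_0f(2^j)/\gamma$ to $\bar p_j$ for $1\le j\le J$, and the remaining weight to a best prediction for $\bar\nu$. By (9),

$$V(\bar\nu)-r(p,\bar\nu)\le\frac{C_0}\gamma\sum_{j=1}^Jf(2^j)\varepsilon_j.$$

Since $d_p$ is linear in $p$, (10) gives $V(\nu)-r(p_J^*,\nu)\le32\varepsilon_J+\gamma d_p(\nu,\bar\nu)$ for all $\nu$. Averaging over $\nu=\nu_i$ and using $r(p_J^*,\bar\nu)\le V(\bar\nu)$ yields

$$\sum_i\pi_ir(i,\nu_i)-V(\bar\nu)\le32\varepsilon_J+\gamma\sum_i\pi_id_p(\nu_i,\bar\nu).$$

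Adding the last two displays proves the lemma. ∎

**Theorem 8 (main theorem).** *Suppose some non-delayed algorithm has stochastic regret bound $f$, where $f(m)/m^\alpha$ is nondecreasing on $[1,\infty)$ for some $\alpha\in[\frac12,1]$. Then, for all sequences of side information, outcomes and delays, adaptive CAPS satisfies*

$$\mathbb E[R_n]\le C\big(\kappa\,L\,f(n/L)+\Gamma_n\big)\le C\big(\kappa\,L\,f(n/L)+\sqrt{LD_n}\big).$$

*Here $C$ is universal and $\kappa^2=\min\{1+\log_2n,\ (1-2^{1-2\alpha})^{-1}\}$, with $1/0=\infty$.*

*Proof.* If $n<L$, concavity gives $R_n\le n\le nf(1)\le Lf(n/L)$. Otherwise choose $m=2^J$ with $n/(2L)<m\le n/L$. The growth condition gives $f(2^j)\le2^{-\alpha(J-j)}f(m)$ for $0\le j\le J$, so

$$\sum_{j=1}^Jf(2^j)\le4f(m),\qquad\sum_{j=1}^J\frac{f(2^j)^2}{2^j}\le\kappa^2\frac{f(m)^2}m.$$

Lemma 7 with $\gamma=4C_0\kappa f(m)\ge1$ gives $\delta(\gamma)\le33\kappa f(m)/m$. Therefore $\Psi_n\le(4C_0+66)\kappa Lf(n/L)$, and Corollary 5 finishes the proof. ∎

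BASE and $f$ appear only in the analysis, so one algorithm achieves the bound for all valid $f$ at once. For i.i.d. delays, Jensen's inequality gives $\mathbb E\Gamma_n\le\sqrt{Ln\,\mathbb E\tau_1}$.

## 4. Minimax Rates and Bandit Problems with Delayed Feedback

### 4.1 Minimax rates under constant delay

For a game without side information, let $R^*(n,\tau)$ be the minimax expected regret under constant delay $\tau$. Let $R_\ell^*(n,\tau)$ be the same quantity when there are $\ell$ side information values, $r$ and $h$ ignore them, and $\mathcal F$ consists of all $|\mathcal A|^\ell$ strategies. Thus $R_1^*=R^*$ and $L=\Theta(\ell)$.

The next result shows that for $\alpha>1/2$ both terms of Theorem 8 have the right order in $n$, $\tau$ and $L$.

**Theorem 9.** *If $R^*(n,0)=\Theta(n^\alpha)$ for some $\alpha\in(\frac12,1]$, then, uniformly over $n\ge\ell(\tau+1)$,*

$$R_\ell^*(n,\tau)=\Theta\big(\ell^{1-\alpha}n^\alpha+\sqrt{\ell\tau n}\big),$$

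*with constants depending only on the game.*

*Proof.* The upper bound is Theorem 8. For the lower bound, first take $\ell=1$. A non-delayed forecaster can simulate delay, so $R^*(n,\tau)\ge R^*(n,0)$. We show that also

$$R^*(n,\tau)\ge c\sqrt{(\tau+1)n}\qquad(\tau<n)\tag{11}$$

for some $c>0$, in any game where no prediction is optimal for all outcomes. The present game is of this kind, since its regret is positive.

Choose a finite $\mathcal B_0\subseteq\mathcal B$ on which every prediction is suboptimal somewhere. There is a distribution $\nu$ with full support on $\mathcal B_0$ that has two optimal predictions $a,a'$ with different reward vectors on $\mathcal B_0$. Otherwise the optimal reward vector would be locally constant, and hence constant, on the open simplex. By continuity it would be optimal at every vertex, a contradiction.

Following Weinberger and Ordentlich (2002), split time into blocks of length $\tau+1$. In each block, repeat one outcome drawn independently from $\nu$. No feedback from a block can be used within it, so the forecaster's expected reward is at most $nV(\nu)$. Comparing with the better of $a$ and $a'$, the expected regret is at least

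$$\tfrac12\,\mathbb E\Big|\sum_{t=1}^n\big(r(a,b_t)-r(a',b_t)\big)\Big|\ge\tfrac{\tau+1}2\,\mathbb E|X|.$$

Here $X$ is a sum of $M=\lfloor n/(\tau+1)\rfloor$ i.i.d. centered variables in $[-1,1]$ with variance $\sigma^2>0$, and Jensen's inequality removes the incomplete block. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sigma^3\sqrt{M/3}$, which proves (11).

For general $\ell$, split time into $\ell$ segments of length at least $\lfloor n/\ell\rfloor$, each with its own side information value. The regret is the sum of the regrets on the segments. Once the earlier outcomes are fixed, the forecaster acts on a segment as a randomized forecaster for the original game. So the two lower bounds can be applied to each segment in turn. ∎

Without delay, every game with finite $\mathcal A$ and $\mathcal B$ has minimax regret $0$, $\Theta(\sqrt n)$, $\Theta(n^{2/3})$ or $\Theta(n)$ (Bartók et al., 2014; Lattimore and Szepesvári, 2019). Using BOLD and (11) for the second class, and Theorem 9 for the last two, gives the delayed classification.

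**Corollary 10.** *Uniformly over $0\le\tau<n$, the four classes have $R^*(n,\tau)$ equal, respectively, to*

$$0,\qquad\Theta\big(\sqrt{(\tau+1)n}\big),\qquad\Theta\big(n^{2/3}+\sqrt{\tau n}\big),\qquad\Theta(n).$$

In the third class, delays up to $n^{1/3}$ leave the rate $n^{2/3}$ unchanged. At that delay the BOLD bound is $n^{7/9}$, even with a minimax optimal base algorithm.

### 4.2 Linear and convex bandits

When $\delta$ can be bounded directly, Corollary 5 avoids the factor $\kappa$.

**Corollary 11.** *Suppose $h=r$ and $r(x,a,b)=\langle z(x,a),\vartheta(x,b)\rangle$ with vectors in $\mathbb R^k$. Then adaptive CAPS has $\mathbb E[R_n]=O(\sqrt{knL}+\Gamma_n)$.*

*Proof.* We use the argument of Russo and Van Roy (2016), with $p=\pi$ in (1). The matrix $M_{ia}=\sqrt{\pi_i\pi_a}\,(r(a,\nu_i)-r(a,\bar\nu))$ has rank at most $k$, and its trace is $\sum_i\pi_ir(i,\nu_i)-r(\pi,\bar\nu)$. Since rewards are observed, $\|M\|_F^2\le\sum_i\pi_id_\pi(\nu_i,\bar\nu)$. From $\operatorname{tr}M\le\sqrt k\|M\|_F$ we get $\delta(\gamma)\le k/(4\gamma)$, and so $\Psi_n\le L+\sqrt{knL}$. Apply Corollary 5 if $n\ge L$, and use $R_n\le n$ otherwise. ∎

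This extends the policy-class rate of Levy et al. (2025) from $K$-armed to linear rewards, for oblivious environments.

**Corollary 12.** *Let $\mathcal K$ be a convex body in the unit ball of $\mathbb R^k$. Consider bandit feedback with adversarial convex $1$-Lipschitz losses $\mathcal K\to[0,1]$. For every $n\ge2$ there is a forecaster whose expected regret against $\mathcal K$ is, for all delays, at most*

$$k^2\sqrt n\,\operatorname{polylog}(n,k)+O\big(\sqrt{kD_n\log n}\big).$$

*Proof.* Theorem 2 of Fokkema et al. (2024) treats a fixed convex loss with values in $[0,1]$, observed with conditionally centered noise $\epsilon$ satisfying $\mathbb E[e^{\epsilon^2}]\le2$ conditionally. Without computational restrictions, it gives regret $k^{3/2}\sqrt m\operatorname{polylog}(m,k,1/\beta)$ at horizon $m$, with probability at least $1-\beta$. Take $\beta=1/n$. Bernoulli responses satisfy the noise condition.

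Let $\mathcal A\subset\mathcal K$ be an $n^{-2}$-net with at most $(3n^2)^k$ points, and let the reward be one minus the loss. Define BASE by rounding each query of that algorithm to $\mathcal A$ and returning a Bernoulli variable whose mean is the observed loss.

Under i.i.d. losses, rounding changes the mean of each response by at most $n^{-2}$. The runs with and without rounding can therefore be coupled to agree with probability at least $1-m/n^2$. So rounding adds at most $2$ to the expected regret when $m\le n$, and (9) holds with $f(m)=k^{3/2}\sqrt m\operatorname{polylog}(n,k)$.

Apply Theorem 8 with $L=O(k\log n)$. Restricting the comparator to $\mathcal A$ costs at most $1/n$. ∎

Up to logarithms, for constant delay $\tau$ this is smaller than both earlier bounds in Table 1 when $k\ll\tau$ and $\max(k^3,\tau)\ll\sqrt n$. For fixed $k$ and arbitrary delays it is $\widetilde O(\sqrt{n+D_n})$. Unlike the method of Ryabchenko et al. (2026), the forecaster is not computationally efficient.

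## 5. Conclusion and future work

We have shown that, up to logarithmic factors, the costs of partial feedback and of delay add in adversarial partial monitoring. For games whose non-delayed rate is $n^\alpha$ with $\alpha>1/2$, the resulting rate under constant delay is exact.

Several questions remain. We do not know whether $\kappa$ is needed at $\alpha=1/2$, or whether $Lf(n/L)$ can be replaced by $f(n)$ when there is no side information. Because of these factors, BOLD may still give the better bound when the delays are only polylogarithmic in $n$ and $N$. Our proof also uses that the environment is oblivious. Finally, CAPS keeps a weight for each strategy and solves a convex program in each round, which is infinite-dimensional when $\mathcal Y$ is infinite. Efficient versions for large structured games would be valuable.

## References

- Bakhtiari, A., Jamieson, K., Lattimore, T., and Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
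- Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*.
- Bistritz, I., Zhou, Z., Chen, X., Bambos, N., and Blanchet, J. (2019). Online EXP3 learning in adversarial bandits with delayed feedback. *NeurIPS*.
- Cesa-Bianchi, N., Gentile, C., Mansour, Y., and Minora, A. (2016). Delay and cooperation in nonstochastic bandits. *COLT*.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Fan, K. (1953). Minimax theorems. *PNAS*.
- Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. arXiv:2406.06506.
- Foster, D. J., Golowich, N., and Han, Y. (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
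- Foster, D. J., Rakhlin, A., Sekhari, A., and Sridharan, K. (2022). On the complexity of adversarial decision making. arXiv:2206.13063.
- Ito, S., et al. (2020). Delay and cooperation in nonstochastic linear bandits. *NeurIPS*.
- Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. *ICML*.
- Lattimore, T. (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*.
- Lattimore, T. and György, A. (2021). Mirror descent and the information ratio. *COLT*.
- Lattimore, T. and Szepesvári, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. *COLT*.
- Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Levy, O., Erez, L., Cohen, A., and Mansour, Y. (2025). Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.
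- Quanrud, K. and Khashabi, D. (2015). Online learning with adversarial delays. *NeurIPS*.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Ryabchenko, A., Attias, I., and Roy, D. M. (2026). A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.
- Thune, T. S., Cesa-Bianchi, N., and Seldin, Y. (2019). Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*.
- van der Hoeven, D., Zierahn, L., Lancewicki, T., Rosenberg, A., and Cesa-Bianchi, N. (2023). A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*.
- Weinberger, M. J. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.
- Zimmert, J. and Seldin, Y. (2020). An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*.

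## Appendix A. Proof of Lemma 1

We use the following minimax theorem (Fan, 1953). Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be convex. If a real function on $\mathcal C\times\mathcal M$ is continuous and convex in its first argument and affine in its second, then its $\min_{\mathcal C}\sup_{\mathcal M}$ equals its $\sup_{\mathcal M}\min_{\mathcal C}$.

Let $\mathcal U=\{u\in[-\frac14,\frac14]^{\mathcal A}:\sum_iq_i(u_i+u_i^2)\le0\}$, a compact convex set containing $0$. Let $\mathcal C$ consist of the pairs $(p,g)$ where $p$ is a distribution on $\mathcal A$ and $g(a,y)\in p(a)\,\mathcal U$ for all $a,y$. This set is convex, and it is compact in the product topology. With $0/0=0$, define

$$\Lambda(p,g;i,b)=\eta\big(r(i,b)-r(p,b)\big)-\sum_a\Big(g_i(a,h(a,b))-\frac{g_i(a,h(a,b))^2}{p(a)}\Big).$$

This is convex in $(p,g)$. It is also continuous on $\mathcal C$, since $g_i^2/p(a)\le p(a)/16$.

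It suffices to find $(p,g)\in\mathcal C$ with $\Lambda\le\eta\delta(\gamma)$ for all $(i,b)$, since then $u(a,y)=g(a,y)/p(a)$ satisfies (2) and (3). By the minimax theorem, it is enough to find, for each finitely supported law $\mu$ of $(i,b)$, a pair with $\mathbb E_\mu\Lambda\le\eta\delta(\gamma)$.

Let $\pi$ be the law of $i$ under $\mu$, let $\nu_i$ be the conditional law of $b$ (arbitrary if $\pi_i=0$), and let $p$ attain the minimum in (1). Draw $a\sim p$ independently of $(i,b)$. Put $o=(a,h(a,b))$, and let $\pi^o$ be the conditional law of $i$ given $o$. Define

$$u_i(o)=\frac{\pi_i^o-q_i}{4(\pi_i^o+q_i)},\qquad\chi(o)=\sum_i\frac{(\pi_i^o-q_i)^2}{\pi_i^o+q_i}\ge\mathsf H^2(\pi^o,q),$$

and set $u(o)=0$ for observations of probability zero. Direct computation gives

$$\sum_i\pi_i^ou_i=\frac\chi8,\qquad\sum_iq_iu_i=-\frac\chi8,\qquad\sum_i(\pi_i^o+q_i)u_i^2=\frac\chi{16}.$$

Hence $u(o)\in\mathcal U$ and $\sum_i\pi_i^o(u_i-u_i^2)\ge\mathsf H^2(\pi^o,q)/16$.

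By convexity, $\mathsf H^2(\pi,q)\le\mathbb E\,\mathsf H^2(\pi^o,q)$. The triangle inequality then gives

$$4\,\mathbb E\,\mathsf H^2(\pi^o,q)\ge\mathbb E\,\mathsf H^2(\pi^o,\pi)=\sum_i\pi_id_p(\nu_i,\bar\nu).$$

The equality holds because both sides are the squared Hellinger distance between the joint law of $(i,o)$ and the product of its marginals. So, for $g(a,y)=p(a)u(a,y)$,

$$\mathbb E_\mu\Lambda\le\eta\Big(\sum_i\pi_ir(i,\nu_i)-r(p,\bar\nu)\Big)-\frac1{64}\sum_i\pi_id_p(\nu_i,\bar\nu)\le\eta\,\delta(\gamma),$$

because $\eta\gamma=1/64$. ∎

## Appendix B. Proof of Lemma 6

Put $\varepsilon=f(m)/m$ and $\mathcal N=\{\nu:d_{\bar p}(\nu,\bar\nu)\le1/(256m)\}$, a convex set. Let $\hat p$ be the empirical distribution of the predictions of BASE. Call $p$ *good* for $\nu$ if $V(\nu)-r(p,\nu)\le8\varepsilon$, and *bad* otherwise.

**Step 1: for each $\nu\in\mathcal N$, the probability under $\bar\nu$ that $\hat p$ is bad for $\nu$ is less than $1/2$.**

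Under $\nu$ itself, this probability is at most $1/8$ by (9) and Markov's inequality. We transfer the bound by a stopped change of measure, similar to that of Lattimore (2022).

Give prediction $a$ the cost $d_a=\mathsf H^2(P_{a,\nu},P_{a,\bar\nu})$. Halt the run as soon as a prediction takes the total cost above $1/16$, before its feedback is revealed. Under $\bar\nu$, Markov's inequality bounds the probability of halting by $16m\,d_{\bar p}(\nu,\bar\nu)\le1/16$.

Consider a history that is possible in both environments and has remaining budget $y\ge0$. The two laws $P,Q$ of the rest of the halted transcript satisfy $\sum\sqrt{PQ}\ge1-y/2$. This follows by backward induction: the next prediction $a$ has the same law in both environments, and either the run halts or $d_a\le y$ and

$$(1-d_a/2)\big(1-(y-d_a)/2\big)\ge1-y/2.$$

So the two laws of the whole halted transcript have $\mathsf H^2\le1/16$, and total variation distance at most $1/4$. Apply this to the event that the run is not halted and $\hat p$ is bad. The probability in question is then at most $\frac1{16}+\frac14+\frac18<\frac12$.

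**Step 2: $V$ is nearly affine on $\mathcal N$.**

For a finitely supported distribution $\mu$ on $\mathcal N$, let $\nu_\mu$ be its mean, and put

$$\Delta=\sup_\mu\big\{\mathbb E_{\nu\sim\mu}V(\nu)-V(\nu_\mu)\big\}\in[0,1].$$

Fix $\mu$. By Step 1 and averaging, some value $p$ of $\hat p$ is bad only on a set of $\mu$-measure $\beta<1/2$. Let $\nu',\nu''\in\mathcal N$ be the conditional means of $\mu$ on the good and bad sets, taking $\nu''=\nu'$ if $\beta=0$.

On the good set, the conditional mean of $V$ is at most $r(p,\nu')+8\varepsilon\le V(\nu')+8\varepsilon$. On the bad set, it is at most $V(\nu'')+\Delta$. By Step 1 and a union bound, some value $p'$ of $\hat p$ is good for both $\nu'$ and $\nu''$, so

$$(1-\beta)V(\nu')+\beta V(\nu'')\le r(p',\nu_\mu)+8\varepsilon\le V(\nu_\mu)+8\varepsilon.$$

Together these give $\mathbb E_\mu V-V(\nu_\mu)\le16\varepsilon+\Delta/2$. Taking the supremum over $\mu$ yields $\Delta\le32\varepsilon$.

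**Step 3: conclusion.**

By the minimax theorem,

$$\min_p\sup_{\nu\in\mathcal N}\big\{V(\nu)-r(p,\nu)\big\}=\sup_\mu\min_p\big\{\mathbb E_\mu V-r(p,\nu_\mu)\big\}=\Delta\le32\varepsilon.$$

Any minimizer serves as $p^*$. ∎
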